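# Resistive Network Optimal Power Flow: Quantitative Uniqueness, Stepsizes and Convergence Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Loss minimization in a resistive network with load over-satisfaction can be solved by a dual decomposition of Tan, Cai and Lou, in which a clipped linear voltage iteration runs inside a price update. We ask whether network size, nodal prices or line prices make this method slow. Let $R$ be the ratio of the extreme voltage limits and let $M$ bound the line prices. On every connected network, we show that the nonconvex Lagrangian grows quadratically in the line currents and power injections, with a constant that depends on neither the network size nor the nodal prices. Hence constant local stepsizes, independent of the size, suffice whenever optimal prices exist with line prices at most $M$ and the inner loops are long enough. Started from the upper voltage limits, the voltage iteration converges geometrically with time constant $O(R^2H(1+M+\log H))$ for all nodal prices, where $H$ is the largest random-walk hitting time. For fixed $R>1$, line networks show that the dependence on $M$ in these bounds and the logarithm are unavoidable.**

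## I. Introduction

The optimal power flow (OPF) problem in a resistive network chooses the bus voltages that serve the demand with the least transmission loss. It is nonconvex in the voltages, but has no duality gap under mild conditions when loads may be over-satisfied [2]. Tan, Cai and Lou [1] used this to design a local algorithm with two loops. The inner loop minimizes the Lagrangian by repeatedly applying a nonnegative matrix $\mathbf B$ to the voltages and clipping the result. The outer loop updates the nodal and line prices. They proved uniqueness for radial networks, convergence of the inner loop without a rate, and convergence of the outer loop under diminishing stepsizes. In their experiments, larger systems needed smaller stepsizes.

Must the stepsize shrink as the network grows, and can large prices stall the voltage iteration? There is reason to expect both. The Lagrangian is in general indefinite. On an $N$-bus line, the loss has curvature of order only $N^{-2}$ in the voltages, even when one voltage is fixed. Moreover, the entries of $\mathbf B$ are unbounded functions of the prices.

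Later work does not appear to address these questions. Gan and Low [3] and Li et al. [4] proved uniqueness on mesh networks when the conic relaxation is exact, but without a quantitative bound. General analyses of dual gradient methods [5], [6] assume strong convexity, and their stepsizes shrink with its modulus. The finer curvature bound in [7] concerns linear constraints. For the resistive power flow equations, the authors in [8] give a monotone iteration, as well as contraction and convexity conditions that involve the impedance matrix or the least eigenvalue of the reduced Laplacian. The authors in [9] describe feasibility and voltage stability using price-weighted Laplacians like ours.

Our contributions are the following.

1) We make uniqueness quantitative. Excess loss controls the error in the line currents and injections, with a constant that depends only on the voltage limits and the largest line price (Theorem 1 and Corollary 1). No light-loading assumption is made.

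2) Given an upper bound on the optimal line prices, we give explicit constant stepsizes for which the algorithm converges. A bus needs to know no conductances other than those of its own lines (Theorem 2).

3) We bound the convergence time of the voltage iteration, started from the upper limits, uniformly over the nodal prices (Theorem 3).

4) We show on line networks that the dependence on the line prices is sharp, and that nodal prices alone can raise the convergence time from order $N^2$ to order $N^2\log N$ (Theorem 4).

We use two classical tools, the ground-state representation (see [10]) and the commute time identity [11]. The choice of test functions follows the spirit of the Caccioppoli and Moser estimates in elliptic theory. The new ingredients are the Hardy-type inequality in Lemma 2 and the capacity bound in Lemma 4.

## II. System Model and Problem Formulation

Consider a connected network with $N\ge2$ buses and a set $\mathcal E$ of lines, each counted once, with conductances $G_{ij}>0$. Let $\Omega_i$ be the set of neighbors of bus $i$, let $g_i=\sum_{j\in\Omega_i}G_{ij}$, and let $\mathbf G$ be the weighted Laplacian. The injections and line losses are
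$$P_i(\mathbf V)=V_i\sum_{j\in\Omega_i}G_{ij}(V_i-V_j),\qquad \ell_{ij}(\mathbf V)=G_{ij}(V_i-V_j)^2 .$$
Write $\Phi=(\mathbf P,\boldsymbol\ell)$, and let $\mathbf b=(\bar{\mathbf p},\mathbf c)$ collect their upper limits. A demand bus has $\bar p_i<0$. The loss minimization problem of [1] is
$$\text{minimize }\ \mathbf V^T\mathbf G\mathbf V\quad\text{subject to }\ \Phi(\mathbf V)\le\mathbf b,\quad \underline{\mathbf V}\le\mathbf V\le\overline{\mathbf V}.\tag{1}$$
We call the last constraint the box. Put $V_{\min}=\min_i\underline V_i>0$, $V_{\max}=\max_i\overline V_i$ and $R=V_{\max}/V_{\min}$.

For nodal and line prices $\mathbf y=(\boldsymbol\lambda,\boldsymbol\mu)\ge\mathbf 0$, the partial Lagrangian is
$$L(\mathbf V,\mathbf y)=\mathbf V^T\mathbf G\mathbf V+\mathbf y^T(\Phi(\mathbf V)-\mathbf b)=\mathbf V^T\mathbf A\mathbf V-\mathbf y^T\mathbf b .$$
With $w_i=1+\lambda_i$, the nonzero entries of $\mathbf A$ are
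$$A_{ii}=\sum_{j\in\Omega_i}G_{ij}(w_i+\mu_{ij}),\qquad A_{ij}=-a_{ij},\qquad a_{ij}=G_{ij}\Big(\frac{w_i+w_j}2+\mu_{ij}\Big)\ge G_{ij}.$$
It is convenient to write
$$\frac{(\mathbf A\mathbf V)_i}{V_i}=\sum_{j\in\Omega_i}G_{ij}\varphi_{ij},\qquad \varphi_{ij}=w_i+\mu_{ij}-\Big(\frac{w_i+w_j}2+\mu_{ij}\Big)\frac{V_j}{V_i}.\tag{2}$$

Let $B_{ij}=a_{ij}/A_{ii}$ for $j\in\Omega_i$, and $B_{ij}=0$ otherwise. As shown in [1], the first-order conditions for minimizing $L(\cdot,\mathbf y)$ over the box are
$$\mathbf V=\max\{\underline{\mathbf V},\min\{\overline{\mathbf V},\mathbf B\mathbf V\}\}.\tag{3}$$
Since $(\mathbf B\mathbf V)_i=V_i-(\mathbf A\mathbf V)_i/A_{ii}$, a point of the box satisfies (3) if and only if
$$(\mathbf A\mathbf V)_i<0\ \Rightarrow\ V_i=\overline V_i,\qquad(\mathbf A\mathbf V)_i>0\ \Rightarrow\ V_i=\underline V_i.\tag{4}$$

We call $(\mathbf V^*,\mathbf y^*)$ an *optimal pair* if $\mathbf V^*$ is feasible, minimizes $L(\cdot,\mathbf y^*)$ over the box, and satisfies $\mathbf y^{*T}(\Phi(\mathbf V^*)-\mathbf b)=0$. Problem (1) is convex in the variables $V_i^2$. An optimal pair therefore exists whenever some point of the box has $\Phi<\mathbf b$.

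Scaling $\mathbf G$ and $\mathbf b$ together changes neither voltages nor prices, so we normalize $\sum_{\mathcal E}G_{ij}=1$. We use the mutually dual norms
$$\|\mathbf y\|^2=\sum_ig_i\lambda_i^2+\sum_{\mathcal E}G_{ij}\mu_{ij}^2,\qquad\|(\mathbf P,\boldsymbol\ell)\|_*^2=\sum_i\frac{P_i^2}{g_i}+\sum_{\mathcal E}\frac{\ell_{ij}^2}{G_{ij}}.$$
In particular, $\|\mathbf y\|$ is at most $\sqrt3$ times the largest price. We write $\boldsymbol\mu\le M$ if all line prices are at most $M$, and set
$$\Lambda=60(2+M)R^2V_{\max}^2.$$

## III. Quantitative Uniqueness

We begin with the ground-state representation.

*Lemma 1:* Let $\mathbf V>\mathbf 0$ and $x_i=t_iV_i$. Then
$$\mathbf x^T\mathbf A\mathbf x=\sum_iV_i(\mathbf A\mathbf V)_i\,t_i^2+\sum_{\mathcal E}a_{ij}V_iV_j(t_i-t_j)^2.\tag{5}$$
Moreover, $\sum_i(\mathbf A\mathbf V)_i/V_i\le0$.

*Proof:* Comparing the coefficients of $t_i^2$ and $t_it_j$ gives (5). For the second claim, take $t_i=1/V_i$ and use $\mathbf 1^T\mathbf A\mathbf 1=0$. ■

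Identity (5) controls the variation of the ratios $t_i$ across lines. This does not yet control the currents, because a uniform rescaling of the voltages in a loaded region also changes them. The next inequality handles that effect without a Poincaré constant.

*Lemma 2:* Let $\boldsymbol\mu\le M$ and $z_i=w_i+M$. For every $\mathbf V>\mathbf 0$ and $\mathbf h\in\mathbb R^N$,
$$\sum_{\mathcal E}G_{ij}\frac{(V_jh_i-V_ih_j)^2}{V_iV_j}\le(2+M)\Big[\sum_{\mathcal E}G_{ij}(h_i-h_j)^2-\sum_i\frac{(\mathbf A\mathbf V)_i}{z_iV_i}h_i^2\Big].\tag{6}$$

*Proof:* By (2), the bracket equals $\sum_{\mathcal E}G_{ij}E_{ij}$, where
$$E_{ij}=(h_i-h_j)^2-\varphi_{ij}h_i^2/z_i-\varphi_{ji}h_j^2/z_j.$$
Fix a line, and put $u=h_i\sqrt{V_j/V_i}$, $v=h_j\sqrt{V_i/V_j}$ and $\nu=M-\mu_{ij}$. It suffices to show that $(u-v)^2\le(2+M)E_{ij}$. Since $w_i+\mu_{ij}=z_i-\nu$ and $h_ih_j=uv$,
$$E_{ij}=-2uv+\nu\Big(\frac{h_i^2}{z_i}+\frac{h_j^2}{z_j}\Big)+\Big(\frac{z_i+z_j}2-\nu\Big)\Big(\frac{u^2}{z_i}+\frac{v^2}{z_j}\Big).$$
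Let $\tau=\sqrt{z_j/z_i}$, $\sigma=(\tau+1/\tau)/2\ge1$ and $\theta=\nu/\sqrt{z_iz_j}\in[0,M/(1+M)]$. The middle term above is at least $2\theta uv$. Hence
$$E_{ij}\ge(u,v)\,\mathbf Q\,(u,v)^T,\qquad \mathbf Q=\begin{pmatrix}(\sigma-\theta)\tau&-(1-\theta)\\-(1-\theta)&(\sigma-\theta)/\tau\end{pmatrix}.$$
If $\sigma=1$, the right side is $(1-\theta)(u-v)^2\ge(u-v)^2/(1+M)$. If $\sigma>1$, then $\mathbf Q$ is positive definite with determinant $(\sigma-1)(\sigma+1-2\theta)$. For $\mathbf e=(1,-1)^T$,
$$\mathbf e^T\mathbf Q^{-1}\mathbf e=\frac{2\sigma(\sigma-\theta)-2(1-\theta)}{(\sigma-1)(\sigma+1-2\theta)}=2+\frac{2\theta}{\sigma+1-2\theta}\le2+\frac\theta{1-\theta}\le2+M.$$
The Cauchy–Schwarz inequality completes the proof. ■

We now state the main structural result.

*Theorem 1:* Let $\mathbf y\ge\mathbf 0$ with $\boldsymbol\mu\le M$, and let $\mathbf V$ satisfy (3). For every $\mathbf U$ in the box, the gap $\Delta=L(\mathbf U,\mathbf y)-L(\mathbf V,\mathbf y)$ satisfies
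$$(\mathbf U-\mathbf V)^T\mathbf G(\mathbf U-\mathbf V)\le6(2+M)R^2\Delta,\tag{7}$$
$$\|\Phi(\mathbf U)-\Phi(\mathbf V)\|_*^2\le\Lambda\Delta.\tag{8}$$
In particular, $\mathbf V$ minimizes $L(\cdot,\mathbf y)$ over the box.

*Proof:* Put $t_i=U_i/V_i$ and $h_i=t_i-1$. On each line, put $d_{ij}=h_i-h_j$ and $D_{ij}=V_jh_i-V_ih_j$. By (5),
$$\Delta=\sum_iV_i(\mathbf A\mathbf V)_i(t_i^2-1)+\sum_{\mathcal E}a_{ij}V_iV_jd_{ij}^2.\tag{9}$$
By (4), each term of the first sum is nonnegative. If $(\mathbf A\mathbf V)_i<0$, then $0<t_i\le1$, so $h_i^2\le1-t_i^2$. Since $z_i\ge1$, at every bus we have
$$V_i(\mathbf A\mathbf V)_i(t_i^2-1)\ge-V_{\min}^2\frac{(\mathbf A\mathbf V)_i}{z_iV_i}h_i^2.$$
Thus $\Delta/V_{\min}^2$ bounds both $\sum_{\mathcal E}G_{ij}d_{ij}^2$ and the bracket in (6). With $\kappa=\sqrt{2+M}$, Lemma 2 gives
$$V_{\max}^2\sum_{\mathcal E}G_{ij}d_{ij}^2\le R^2\Delta,\qquad\sum_{\mathcal E}G_{ij}D_{ij}^2\le\kappa^2R^2\Delta.\tag{10}$$

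Let $\mathbf x=\mathbf U-\mathbf V$. Then $x_i-x_j=(V_i+V_j)d_{ij}-D_{ij}$. The triangle inequality and (10) give $\mathbf x^T\mathbf G\mathbf x\le(2+\kappa)^2R^2\Delta$. This implies (7), because $\kappa\ge\sqrt2$.

Next,
$$P_i(\mathbf U)-P_i(\mathbf V)=\sum_{j\in\Omega_i}G_{ij}\big[U_i(x_i-x_j)+V_i(V_id_{ij}-D_{ij})\big].$$
Each bracket has absolute value at most $V_{\max}(3V_{\max}|d_{ij}|+2|D_{ij}|)$. By Cauchy–Schwarz at each bus and (10), the injections contribute at most
$$2V_{\max}^2(3+2\kappa)^2R^2\Delta\le34\kappa^2R^2V_{\max}^2\Delta$$
to the left side of (8). Finally, $|\ell_{ij}(\mathbf U)-\ell_{ij}(\mathbf V)|\le2V_{\max}G_{ij}|x_i-x_j|$. By (7), the line losses contribute at most $24\kappa^2R^2V_{\max}^2\Delta$. ■

*Corollary 1:* Let $(\mathbf V^*,\mathbf y^*)$ be an optimal pair with $\boldsymbol\mu^*\le M$, and let $I_{ij}(\mathbf V)=G_{ij}(V_i-V_j)$. Every feasible $\mathbf U$ satisfies
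$$\sum_{\mathcal E}\frac{\big(I_{ij}(\mathbf U)-I_{ij}(\mathbf V^*)\big)^2}{G_{ij}}\le6(2+M)R^2\big(\mathbf U^T\mathbf G\mathbf U-\mathbf V^{*T}\mathbf G\mathbf V^*\big),$$
and (8) also holds with the excess loss in place of $\Delta$. If there is a demand bus, $\mathbf V^*$ is the only optimal solution.

*Proof:* At $\mathbf y^*$, the gap $\Delta$ of a feasible point is at most its excess loss. If $\Delta=0$, then $\mathbf U$ is proportional to $\mathbf V^*$ by (9), and $\mathbf U-\mathbf V^*$ is constant by (7). So either $\mathbf U=\mathbf V^*$, or $\mathbf V^*$ is constant and serves no demand. ■

*Corollary 2:* The dual function $q(\mathbf y)=\min_{\underline{\mathbf V}\le\mathbf V\le\overline{\mathbf V}}L(\mathbf V,\mathbf y)$ is differentiable at every $\mathbf y\ge\mathbf 0$. For nonnegative prices with $\boldsymbol\mu,\boldsymbol\mu'\le M$,
$$\|\nabla q(\mathbf y)-\nabla q(\mathbf y')\|_*\le\tfrac12\Lambda\|\mathbf y-\mathbf y'\|.$$

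*Proof:* By (8), all minimizers $\mathbf V$ have the same $\Phi(\mathbf V)$, so $\nabla q(\mathbf y)=\Phi(\mathbf V)-\mathbf b$ by Danskin's theorem. Let $\mathbf V'$ be a minimizer for $\mathbf y'$. Adding (8) for the two price vectors gives
$$2\|\Phi(\mathbf V')-\Phi(\mathbf V)\|_*^2\le\Lambda(\mathbf y-\mathbf y')^T\big(\Phi(\mathbf V')-\Phi(\mathbf V)\big),$$
and Cauchy–Schwarz finishes the proof. ■

*Remark 1:* If no line limit binds, Corollary 1 applies with $M=0$. Its constant is then $12R^2$ on every network, however large the nodal prices become near the boundary of feasibility.

## IV. Local Algorithms

We analyze the two algorithms of [1], with a specified starting point and specified stepsizes.

*Algorithm 1:* Given $\mathbf y$, set $\mathbf V(0)=\overline{\mathbf V}$ and compute
$$\mathbf V(k+1)=\max\{\underline{\mathbf V},\min\{\overline{\mathbf V},\mathbf B\mathbf V(k)\}\}.$$

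The update is monotone, as observed in [1]. The iterates therefore decrease to the greatest solution of (3), which we denote by $\mathbf V^{\mathbf y}$.

*Algorithm 2:* Set $\mathbf y(0)=\mathbf 0$. For $t=0,1,\dots$:

1) Let $\mathbf U(t)$ be the result of $k_t$ iterations of Algorithm 1 at prices $\mathbf y(t)$.

2) At each bus and line, compute
$$\lambda_i(t+1)=\max\{0,\lambda_i(t)+\beta_i(P_i(\mathbf U(t))-\bar p_i)\},$$
$$\mu_{ij}(t+1)=\max\{0,\mu_{ij}(t)+\rho_{ij}(\ell_{ij}(\mathbf U(t))-c_{ij})\}.$$

### A. Stepsizes

We first bound the error caused by stopping the inner loop early.

*Lemma 3:* The gap $\Delta_k=L(\mathbf V(k),\mathbf y)-q(\mathbf y)$ in Algorithm 1 is at most $5V_{\max}^2(1+\|\mathbf y\|)/(k+1)$.

*Proof:* Let $\mathbf U=\mathbf V(k)$, $\boldsymbol\delta=\mathbf U-\mathbf V(k+1)\ge\mathbf 0$ and $\mathbf e=\mathbf U-\mathbf V^{\mathbf y}\ge\mathbf 0$. If $\delta_i>0$, then $(\mathbf A\mathbf U)_i\ge A_{ii}\delta_i$. The off-diagonal entries of $\mathbf A$ are nonpositive, so
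$$\Delta_{k+1}-\Delta_k=-2\boldsymbol\delta^T\mathbf A\mathbf U+\boldsymbol\delta^T\mathbf A\boldsymbol\delta\le0.$$

Applying (5) at $\mathbf U$ with $\mathbf x=\mathbf V^{\mathbf y}$ gives $\Delta_k\le2\sum_i\max\{(\mathbf A\mathbf U)_i,0\}\,e_i$. Suppose that $(\mathbf A\mathbf U)_i>0$. If the update at bus $i$ is not clipped, then $(\mathbf A\mathbf U)_i=A_{ii}\delta_i$ and $e_i\le V_{\max}$. Otherwise it is clipped at $\underline V_i$, so $e_i=\delta_i$, while $(\mathbf A\mathbf U)_i\le A_{ii}V_{\max}$. Therefore
$$\Delta_k\le2V_{\max}\sum_iA_{ii}\big(V_i(k)-V_i(k+1)\big).$$
Summing over the iterations and using the monotonicity of $\Delta_k$ gives $(k+1)\Delta_k\le2V_{\max}^2\operatorname{tr}\mathbf A$. By Cauchy–Schwarz, $\operatorname{tr}\mathbf A\le2+\sqrt6\,\|\mathbf y\|$. ■

*Theorem 2:* Suppose that (1) has an optimal pair with $\boldsymbol\mu^*\le M$. Run Algorithm 2, for finitely or infinitely many steps, with
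$$\beta_i=\frac1{\Lambda g_i},\qquad\rho_{ij}=\frac1{\Lambda G_{ij}},\qquad\sum_t\frac1{k_t}\le1.$$
Then
$$\sum_t\|\Phi(\mathbf U(t))-\Phi(\mathbf V^*)\|_*^2\le\Lambda^2(1+\|\mathbf y^*\|)^2.\tag{11}$$
If the run is infinite and there is a demand bus, then $\mathbf U(t)\to\mathbf V^*$.

*Proof:* We use the standard distance argument for inexact dual methods (cf. [5]), with (8) in place of strong convexity. Let $d_t=\|\mathbf y(t)-\mathbf y^*\|$ and $\mathbf r_t=\Phi(\mathbf U(t))-\Phi(\mathbf V^*)$. The price update with voltages $\mathbf V^*$ fixes $\mathbf y^*$, and taking positive parts is nonexpansive. Hence
$$d_{t+1}^2\le d_t^2+\frac2\Lambda(\mathbf y(t)-\mathbf y^*)^T\mathbf r_t+\frac{\|\mathbf r_t\|_*^2}{\Lambda^2}.$$
The inner product equals
$$\big[L(\mathbf U(t),\mathbf y(t))-L(\mathbf V^*,\mathbf y(t))\big]-\big[L(\mathbf U(t),\mathbf y^*)-L(\mathbf V^*,\mathbf y^*)\big].$$
Lemma 3 bounds the first bracket from above. By (8), the second bracket is at least $\|\mathbf r_t\|_*^2/\Lambda$. Since $\Lambda\ge120V_{\max}^2$,
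$$d_{t+1}^2\le d_t^2-\frac{\|\mathbf r_t\|_*^2}{\Lambda^2}+\frac{1+\|\mathbf y(t)\|}{12k_t}.$$
Suppose that $d_s\le1+d_0$ for all $s\le t$, where $d_0=\|\mathbf y^*\|$. Then $\|\mathbf y(s)\|\le1+2d_0$, and
$$d_{t+1}^2+\Lambda^{-2}\sum_{s\le t}\|\mathbf r_s\|_*^2\le d_0^2+\frac{1+d_0}6\le(1+d_0)^2.$$
Induction gives (11).

In an infinite run, every limit point of $\mathbf U(t)$ has the same injections and line losses as $\mathbf V^*$. It is thus optimal, and it equals $\mathbf V^*$ by Corollary 1. ■

*Remark 2:* Only the optimal line prices need to be bounded by $M$, and the iterates may exceed it. In a run of $T$ steps with $k_t=T$, the average of the squared errors in (11) is $O(1/T)$. The constant depends only on the voltage limits, $M$ and the largest optimal price.

### B. Convergence time of the voltage iteration

The errors in (11) are averages over the network. For Algorithm 1 to be accurate at every bus, information may have to cross the whole network. Consider the random walk that moves from $i$ to $j$ with probability $G_{ij}/g_i$, and let $H\ge1$ be the largest expected time it takes to reach one bus from another. At zero prices, $\mathbf B$ is the transition matrix of this walk.

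*Theorem 3:* There is an absolute constant $C$ such that, for every connected network and all $\mathbf y\ge\mathbf 0$ with $\boldsymbol\mu\le M$, Algorithm 1 satisfies
$$\mathbf 0\le\mathbf V(k)-\mathbf V^{\mathbf y}\le(R-1)\,2^{-\lfloor k/T\rfloor}\,\mathbf V^{\mathbf y},\qquad T=\big\lceil CR^2H(1+M+\log H)\big\rceil.$$

The proof is in the Appendix, where we make no attempt to optimize $C$. A direct comparison of $a_{ij}$ with $G_{ij}$ would give a bound proportional to the largest nodal price. Theorem 3 replaces that factor by $\log H$.

*Remark 3:* The starting point matters. Take two buses with common limits, $R>1$, $\mu_{12}=0$ and $\mathbf w=(1,1+\eta)$. The row sums of $\mathbf B$ are at most $1+\eta/2$, while $\mathbf V^{\mathbf y}$ meets an upper limit. From the lower limits, the iteration therefore needs $\Omega(1/\eta)$ steps to approach $\mathbf V^{\mathbf y}$.

## V. Worst-Case Examples

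On a line network with equal conductances, $H=(N-1)^2$.

*Theorem 4:* For each $R>1$ there is $\gamma>0$ such that the following hold on line networks with equal conductances and voltage ratio $R$.

(a) For all large $N$ and all $M\ge0$, there are voltage limits and prices with $\boldsymbol\mu\le M$ such that Algorithm 1 has $\max_i(V_i(k)/V_i^{\mathbf y}-1)\ge\gamma$ for every $k\le\gamma N^2(M+\log N)$.

(b) For every integer $M\ge1$, there is an instance of (1) with $2M+2$ buses and an optimal pair whose largest line price is $M$, with the following properties. At these prices, the best constants in (7) and (8) are at least $\gamma M$. With exact inner minimization, these prices are an unstable fixed point of Algorithm 2 for all positive constant stepsizes that have $\beta_ng_n>1/(\gamma M)$ at the last bus $n$.

*Proof:* The claims are invariant under scaling of the conductances, so take $G_{ij}=1$. Number the buses $0,\dots,N-1$ and put $F=\{1,\dots,N-1\}$. Let $\overline V_0=1$, let the other upper limits be $R^{1/2}$, and let all lower limits be $R^{-1/2}$. Implied constants below depend only on $R$.

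Each example gives prices and a vector $\mathbf V$ with
$$V_0=1,\qquad R^{-1/4}\le V_i\le R^{1/4},\qquad(\mathbf A\mathbf V)_i=0\quad(i\in F).\tag{12}$$
Lemma 1 then gives $(\mathbf A\mathbf V)_0\le0$, so $\mathbf V$ solves (3). All solutions are proportional by (9), and $V_0=\overline V_0$. Hence $\mathbf V=\mathbf V^{\mathbf y}$.

To verify (12) we use two consequences of (2). If $V_i=V_j$, then $\varphi_{ij}=(w_i-w_j)/2$. If $\mu_{ij}=0$, then
$$\frac{V_j}{V_i}=\frac{w_i+w_j}{2w_j}\quad\Longrightarrow\quad\varphi_{ji}=0,\quad\varphi_{ij}=-\frac{(w_j-w_i)^2}{4w_j}.\tag{13}$$

For part (a), let $\mathbf B_F$ be the principal submatrix of $\mathbf B$ on $F$, and let $\xi=R^{1/4}-1$. We have $\mathbf B_F\mathbf V_F\le\mathbf V_F$ and $(1+\xi)\mathbf V_F\le\overline{\mathbf V}_F$. By induction and monotonicity,
$$\mathbf V_F(k)\ge\mathbf V_F+\xi\,\mathbf B_F^k\mathbf V_F.$$
The largest relative error is thus at least $\xi\rho(\mathbf B_F)^k$, where $\rho(\cdot)$ is the spectral radius. By (5) and the Rayleigh principle, every nonzero $\mathbf h$ with $h_0=0$ gives
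$$1-\rho(\mathbf B_F)\le\frac{\sum_{\mathcal E}a_{ij}V_iV_j(h_i-h_j)^2}{\sum_iA_{ii}V_i^2h_i^2}.\tag{14}$$
Part (a) follows by taking the slower of the next two examples.

*Example 1 (nodal prices only):* Let $\boldsymbol\mu=\mathbf 0$ and $n=N-1$. For $i<n$, put $w_i=i+1$ and $V_i=1$. Let $w_n$ be the larger root of $(w_n-n)^2=2w_n$, and define $V_n$ by (13). Then $V_n=1-1/\sqrt{2w_n}\to1$. At each interior bus the two terms in (2) are $1/2$ and $-1/2$, so (12) holds for large $N$.

Take $h_i=\log(i+1)$ for $i<n$, and $h_n=h_{n-1}$. The numerator in (14) is $O(\log N)$ and the denominator is $\Omega(N^2\log^2N)$. Hence $1-\rho(\mathbf B_F)=O(1/(N^2\log N))$.

*Example 2 (line prices only):* Let $\boldsymbol\lambda=\mathbf 0$ and $\mathbf V=\mathbf 1$. Give price $M$ to the lines beyond bus $\lfloor N/2\rfloor$, and price $0$ to the others. With $h_i=\min\{i,\lfloor N/2\rfloor\}$, (14) gives $1-\rho(\mathbf B_F)=O(1/((1+M)N^2))$.

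Part (b) follows from a line on which priced and unpriced segments alternate.

*Example 3:* Let $n=2M+1$ and $M'=M+2$. Fix $f_0\in(0,1]$, and define
$$f_{k+1}=f_k\,\frac{M'-f_k}{M'+3f_k}.$$
Since $1/f_{k+1}=1/f_k+4/(M'-f_k)$, we have $f_0/5\le f_k\le f_0$ for $k\le M$.

Put $w_i=2$ at the even buses. For $0\le k<M$, set
$$w_{2k+1}=2+2f_k,\qquad\mu_{2k+1,2k+2}=M,\qquad V_{2k+1}=V_{2k},\qquad\frac{V_{2k+2}}{V_{2k+1}}=\frac{M'+3f_k}{M'+f_k}.$$
All other line prices are zero. Substitution in (2) gives
$$\varphi_{2k,2k+1}=-f_k,\quad\varphi_{2k+1,2k}=f_k,\quad\varphi_{2k+1,2k+2}=-f_k,\quad\varphi_{2k+2,2k+1}=f_{k+1}.$$
Let $w_n\in(2,8)$ solve $(w_n-2)^2=4f_Mw_n$, and define $V_n$ by (13). Then $\varphi_{n-1,n}=-f_M$ and $V_n/V_{n-1}=1-\sqrt{f_M/w_n}$. The other voltages lie in $[1,e^{2f_0}]$. So (12) holds for a small $f_0$ depending only on $R$, and both $V_{n-1}-V_n$ and $|P_n(\mathbf V)|$ are $\Omega(1)$.

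Set $\bar{\mathbf p}=\mathbf P(\mathbf V)$. Set $c_{ij}=\ell_{ij}(\mathbf V)$ on the priced lines, and take larger $c_{ij}$ elsewhere. Then $(\mathbf V,\mathbf y)$ is an optimal pair.

Let $h_i=\min\{1,\lceil i/2\rceil/M\}$ and $x_i=h_iV_i$. The vector $\mathbf h$ is constant across each priced line, so (5) gives $\mathbf x^T\mathbf A\mathbf x=O(1/M)$. Let $\mathbf v$ be the gradient of $P_n$ at $\mathbf V$. Since $h_{n-1}=h_n=1$,
$$\mathbf x^T\mathbf G\mathbf x\ge(V_{n-1}-V_n)^2=\Omega(1),\qquad|\mathbf v^T\mathbf x|=2|P_n(\mathbf V)|=\Omega(1).$$
For $\mathbf U=\mathbf V+\epsilon\mathbf x$ the gap is $\Delta=\epsilon^2\mathbf x^T\mathbf A\mathbf x$. Letting $\epsilon\to0$ shows that the constants in (7) and (8) must be $\Omega(M)$.

Finally, $(\mathbf A\mathbf V)_0=-f_0<0$, the other voltages are strictly inside their limits, and the principal submatrix $\mathbf A_F$ is positive definite by (5). So $\mathbf V^{\mathbf y}$ is smooth in nearby prices. Differentiating $(\mathbf A\mathbf V)_F=\mathbf 0$ gives
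$$-\frac{\partial^2q}{\partial\lambda_n^2}=\frac12\mathbf v_F^T\mathbf A_F^{-1}\mathbf v_F\ge\frac{(\mathbf v^T\mathbf x)^2}{2\,\mathbf x^T\mathbf A\mathbf x}=\Omega(M).$$
Near $\mathbf y$, the zero line prices stay zero under the update, and all other prices are positive. On the latter, the Jacobian of the update is $\mathbf I+\operatorname{diag}(\boldsymbol\beta,\boldsymbol\rho)\nabla^2q$. It is similar to a symmetric matrix with diagonal entry $1+\beta_n\,\partial^2q/\partial\lambda_n^2$. If $\gamma$ is small and $\beta_n>1/(\gamma M)$, it has an eigenvalue below $-1$, and the fixed point is unstable. ■

## VI. Conclusions

For the dual decomposition of the resistive network OPF with fixed voltage limits, size, nodal prices and line prices have different effects. Size and nodal prices do not force a smaller stepsize. Line prices can, in inverse proportion to their magnitude. For the voltage iteration started from the upper limits, nodal prices cost at most a logarithmic factor over the hitting time, and line prices at most a linear one. Both costs occur on line networks.

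Our numerical constants are conservative, and it would be useful to find the best stepsize constant for $M=0$. It is also open whether a similar size-independent growth bound holds for AC networks with an exact relaxation.

## VII. Appendix

### A. Proof of Theorem 3

Write $\mathbf V=\mathbf V^{\mathbf y}$ and $K=1+M+\log H$. Let $S=\{i:V_i=\overline V_i\}$, and let $F$ be its complement, which we may assume is nonempty. By (4), $(\mathbf A\mathbf V)_i\ge0$ on $F$. The set $S$ is nonempty. Otherwise Lemma 1 would force $\mathbf A\mathbf V=\mathbf 0$, and $(1+\epsilon)\mathbf V$ would be a larger solution of (3).

For $m\in F$, define
$$\operatorname{cap}(m)=\min\Big\{\sum_{\mathcal E}a_{ij}(h_i-h_j)^2:\ h_m=1,\ \mathbf h_S=\mathbf 0\Big\}.$$
The next lemma says that a bus with a high price is joined to $S$ with a correspondingly high weight. High prices therefore cannot trap the error.

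*Lemma 4:* $\operatorname{cap}(m)\ge(w_m+M)/(C_1KH)$, where $C_1=26400$.

*Proof:* The expected commute time between two buses equals $2\sum_{\mathcal E}G_{ij}$ times their effective resistance [11]. In our normalization, all effective resistances are thus at most $H$. By the Dirichlet principle,
$$\sum_{\mathcal E}G_{ij}(f_i-f_j)^2\ge1/H\qquad\text{whenever }f_m=1,\ \mathbf f_S=\mathbf 0.\tag{15}$$
If $w_m<M$, the lemma follows from $a_{ij}\ge G_{ij}$. Assume from now on that $w_m\ge M$.

*Step 1: truncating the prices.* For $\mathbf z>\mathbf 0$, let
$$\mathcal A_{\mathbf z}(\mathbf x)=\sum_{\mathcal E}G_{ij}(x_i-x_j)(z_ix_i-z_jx_j).$$
For $z_i=w_i+M$ and $\mathbf x$ supported on $F$, the bound $\boldsymbol\mu\le M$ and (5) give $\mathcal A_{\mathbf z}(\mathbf x)\ge\mathbf x^T\mathbf A\mathbf x\ge0$. In the variables $f_i=\sqrt{z_i}\,x_i$,
$$\mathcal A_{\mathbf z}(\mathbf x)=\sum_{\mathcal E}G_{ij}\Big[f_i^2+f_j^2-2f_if_j\cosh\Big(\tfrac12\log\frac{z_i}{z_j}\Big)\Big].$$
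Consequently, if $|\log(z_i'/z_j')|\le|\log(z_i/z_j)|$ on every line, then
$$\mathcal A_{\mathbf z'}(\mathbf x)\ge0\qquad\text{for all }\mathbf x\ge\mathbf 0\text{ supported on }F.\tag{16}$$
Put
$$\eta=e^{-10K},\qquad\omega_i=\min\{1,\max\{\eta,w_i/w_m\}\},\qquad z_i'=\omega_i+M/w_m.$$
The vector $\mathbf z'$ is $\mathbf z/w_m$ clipped to an interval, so (16) applies. Also $\omega_i\ge1/w_m$. Hence, for every $\omega\in[\min_i\omega_i,1]$,
$$\omega+M/w_m\le\min\{2,K\omega\}.\tag{17}$$

*Step 2: the test function.* On this interval, define
$$\chi(\omega)=5-\omega-\frac{\log\omega}{10K},\qquad\psi(\omega)=\Big(\omega+\frac M{w_m}\Big)\chi(\omega).$$
Then $4\le\chi\le6$, and (17) gives $\psi'\ge4-2-1/10\ge1$. Let $\mathbf h$ attain $\operatorname{cap}(m)$, so that $0\le h_i\le1$. We apply (16) to $x_i=\chi_ih_i$, where $\chi_i=\chi(\omega_i)$ and $\psi_i=\psi(\omega_i)$.

Orient each line so that $u=\omega_i-\omega_j\ge0$. Put $d=h_i-h_j$, $s=\chi_j-\chi_i$ and $s'=\psi_i-\psi_j$. In this proof, a bar denotes the average over the two endpoints. The line contributes $G_{ij}$ times
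$$(\bar\chi d-s\bar h)(\bar\psi d+s'\bar h)=\bar\chi\bar\psi d^2+(\bar\chi s'-\bar\psi s)\,d\bar h-ss'\bar h^2\tag{18}$$
to $\mathcal A_{\mathbf z'}(\mathbf x)$. The coefficients satisfy
$$\bar\chi\bar\psi\le36K\bar\omega,\qquad|\bar\chi s'-\bar\psi s|\le\bar\chi s'+\bar\psi s=\chi_i\chi_ju\le36u,$$
$$s'\ge u,\qquad s\ge u+\frac u{10K\bar\omega}.$$
The last bound uses $\log(\omega_i/\omega_j)\ge u/\bar\omega$. Since
$$36u|d|\bar h-\frac{u^2\bar h^2}{10K\bar\omega}\le3240K\bar\omega d^2,$$
the expression (18) is at most $3276K\bar\omega d^2-u^2\bar h^2$. With $E=\sum_{\mathcal E}G_{ij}\bar\omega d^2$, (16) yields
$$\sum_{\mathcal E}G_{ij}u^2\bar h^2\le3276KE.$$

*Step 3: comparison with the unpriced network.* Apply (15) to $f_i=\omega_ih_i$, for which $f_i-f_j=\bar\omega d+u\bar h$. This gives
$$1/H\le2E+2\cdot3276KE\le6600KE.$$
Since $\omega_i\le w_i/w_m+\eta$ and $|d|\le1$, we have $E\le\operatorname{cap}(m)/w_m+\eta$. Since $H\le e^{K-1}$ and $K\ge1$, we have $6600KH\eta\le6600e^{-10}<1/2$. Thus $\operatorname{cap}(m)\ge w_m/(13200KH)$, and $w_m\ge M$ completes the proof. ■

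We return to Theorem 3. By (5), the matrix $(V_iA_{ij}V_j)_{i,j\in F}$ is positive definite, and its inverse $\mathbf Z$ satisfies
$$Z_{mm}\le\frac1{V_{\min}^2\operatorname{cap}(m)}.$$
The matrix has nonpositive off-diagonal entries and nonnegative row sums. The maximum principle therefore gives $0\le Z_{im}\le Z_{mm}$.

As $\mathbf A_F$ is a nonsingular M-matrix, $\sum_{k\ge0}\mathbf B_F^k=\mathbf A_F^{-1}\operatorname{diag}(A_{mm})_{m\in F}$. Using $A_{mm}\le g_m(w_m+M)$, $\sum_mg_m=2$ and Lemma 4, we obtain
$$\sum_{k\ge0}(\mathbf B_F^k\mathbf V_F)_i=V_i\sum_{m\in F}Z_{im}A_{mm}V_m^2\le2C_1R^2KH\,V_i.$$
The terms on the left are nonincreasing, because $\mathbf B_F\mathbf V_F\le\mathbf V_F$. Hence $\mathbf B_F^{\,k}\mathbf V_F\le\frac12\mathbf V_F$ for $k=T=\lceil4C_1R^2KH\rceil$.

The error $\mathbf e(k)=\mathbf V(k)-\mathbf V$ is nonnegative and vanishes on $S$. Clipping is monotone and nonexpansive, so $\mathbf e_F(k+1)\le\mathbf B_F\mathbf e_F(k)$. Since $\mathbf e(0)\le(R-1)\mathbf V$, the theorem follows with $C=4C_1$. ■
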